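\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=2.5cm,bottom=3.5cm,top=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[Thm]{Remark}
\newtheorem{Alg}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\toP}{\xrightarrow{\mathbb{P}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{The area between two regression curves -- an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Bastian, Dette, Koletzko and M\"ollenhoff for the estimated $L^1$-distance between two regression curves. The formula for a difference of two squares expresses the normalized statistic, without remainder, as a continuous function of a finite dimensional vector, and the theorem follows by continuous mapping. No delta method, Hadamard derivative or weak convergence of processes is required. The same formula proves the validity of the constrained bootstrap test. It also shows that this test keeps its level if the curves agree on a set of positive measure.
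\end{abstract}

\noindent Keywords: $L^1$-distance, similarity of regression curves, continuous mapping theorem, constrained bootstrap

\noindent AMS Subject classification: 62E20; 62F40; 62J02

\section{Introduction}

When a dose response relation is studied in two groups, one often wants to show that the two mean curves are close enough to be treated as one. For a distance $d$ between the curves and a margin $\epsilon>0$, this leads to the testing problem
\begin{equation}\label{hyp}
H_0: d\ge\epsilon \qquad\text{versus}\qquad H_1: d<\epsilon .
\end{equation}
\citet{dette2018} treated it for the squared $L^2$-distance and the maximal deviation, and introduced a bootstrap which draws its samples from the null hypothesis. For the $L^1$-distance $d_1$, the area between the curves, one has to cope with the kink of the absolute value. In related problems \citet{cox2016} excluded the kink by an ordering assumption, and \citet{ostrovski2017} smoothed it. \citet{bastian2023a} needed neither device. Their Theorem~2.1, on which all of their intervals and tests rest, gives the limit law of $\sqrt n(\hat d_1-d_1)$ for the plug-in estimate $\hat d_1$, with no restriction on the set where the curves meet. Their Theorem~3.3 justifies the constrained bootstrap when this set has measure zero.

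The known proof of the limit theorem has three components:
\begin{itemize}
\item[(1)] weak convergence of the estimated curves in a function space \citep{dette2018};
\item[(2)] directional Hadamard differentiability of $f\mapsto\int|f|$;
\item[(3)] the delta method for directionally differentiable maps \citep{shapiro1991}.
\end{itemize}
This scheme had been applied to the $L^1$-norm before by \citet{carcamo2017}, in the estimation of probability metrics. \citet{bastian2023a} establish (2) by a chain rule, a subsequence argument and uniform integrability. The shortest version known to us computes the derivative in a fixed direction and then uses Lipschitz continuity \citep[see][proof of Theorem~7.5]{bastian2025}. This abbreviates (2), but (1) and (3) are still needed.

Our proof dispenses with all three. Since $|y|^2-|z|^2=y^2-z^2$, real numbers $y,z$ satisfy
\begin{equation}\label{key}
|y|-|z|=\frac{y+z}{|y|+|z|}\,(y-z) \qquad (0/0:=0).
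\end{equation}
The quotient lies in $[-1,1]$, and it tends to $\sgn(c)$ if $y$ and $z$ tend to $c\neq0$. Integrating \eqref{key} shows that $\sqrt n(\hat d_1-d_1)$ \emph{equals} a fixed continuous function of the parameter estimate $\hat\beta$ and its normalized error $\sqrt n(\hat\beta-\beta)$, as soon as $\hat\beta$ is near $\beta$. There is no remainder to estimate, and the continuous mapping theorem in Euclidean space finishes the proof. Because $y$ and $z$ may both move, the formula also covers the bootstrap, where the centering varies with $n$.

Writing an increment as a continuous slope times the increment of the argument is Carath\'eodory's approach to differentiation \citep[see][]{arora2019}, and for smooth maps it underlies the familiar proof of the delta method by the mean value theorem. Our observation is that \eqref{key} makes this idea work for the non-smooth distance $d_1$.

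The limit theorem is stated in Section~\ref{sec2} and the bootstrap theorem in Section~\ref{sec3}. Section~\ref{sec4} contains the assumptions and the proofs, none of which relies on a result from the papers just discussed. As the procedures themselves are unchanged, we refer to \citet{bastian2023a} for their behaviour in finite samples.

\section{Estimating the area between the curves}\label{sec2}

For $\ell=1,2$ we observe
\begin{equation}\label{model}
Y_{\ell,i,j}=m_\ell(x_{\ell,i},\beta_\ell)+\eta_{\ell,i,j},\qquad i=1,\dots,k_\ell,\quad j=1,\dots,n_{\ell,i},
\end{equation}
with covariates $x_{\ell,i}\in\X\subset\R^d$ and unknown parameters $\beta_\ell\in\R^{p_\ell}$. All errors are independent, and those of group $\ell$ have a common distribution with variance $\sigma_\ell^2$. Put $n_\ell=\sum_i n_{\ell,i}$ and $n=n_1+n_2$. We stack parameters into column vectors $b=(b_1,b_2)\in\R^p$, $p=p_1+p_2$, and write
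\[
\theta(x,b)=m_1(x,b_1)-m_2(x,b_2),\qquad d_1(b)=\int_\X|\theta(x,b)|\,dx .
\]
The true area $d_1=d_1(\beta)$ is estimated by $\hat d_1=d_1(\hat\beta)$, where $\hat\beta_\ell$ is computed from the $\ell$th sample. The curves meet on the set
\[
\N=\{x\in\X : \theta(x,\beta)=0\},
\]
and $\N^c=\X\setminus\N$. The symbol $\nabla$ stands for the gradient in the parameter and $\lambda$ for Lebesgue measure. Limits are taken as $n_{\ell,i}/n_\ell\to\zeta_{\ell,i}$ and $n/n_1\to\kappa$, so that $n/n_\ell\to\kappa_\ell$ with $\kappa_1=\kappa$ and $\kappa_2=\kappa/(\kappa-1)$. Finally, let
\[
\Sigma_\ell=\frac1{\sigma_\ell^2}\sum_{i=1}^{k_\ell}\zeta_{\ell,i}\,\nabla m_\ell(x_{\ell,i},\beta_\ell)\,\nabla m_\ell(x_{\ell,i},\beta_\ell)^\top .
\]

\begin{Thm}[\citealp{bastian2023a}, Theorem 2.1]\label{thm1}
Under Assumptions 1--7 in Section~\ref{sec4},
\begin{equation}\label{limit}
\sqrt n(\hat d_1-d_1)\tod T:=\int_{\N^c}\sgn(\theta(x,\beta))\,G(x)\,dx+\int_\N|G(x)|\,dx .
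\end{equation}
Here
\[
G(x)=\sqrt{\kappa_1}\,\nabla m_1(x,\beta_1)^\top\Sigma_1^{-1/2}Z_1-\sqrt{\kappa_2}\,\nabla m_2(x,\beta_2)^\top\Sigma_2^{-1/2}Z_2
\]
with independent standard normal vectors $Z_1\in\R^{p_1}$ and $Z_2\in\R^{p_2}$.
\end{Thm}

Note that all the randomness of the process $G$ is carried by one normal vector:
\begin{equation}\label{U}
G(x)=\nabla\theta(x,\beta)^\top U,\qquad U:=\big(\sqrt{\kappa_1}\,\Sigma_1^{-1/2}Z_1,\ \sqrt{\kappa_2}\,\Sigma_2^{-1/2}Z_2\big).
\end{equation}

\section{The constrained bootstrap}\label{sec3}

We turn to the hypotheses \eqref{hyp} with $d=d_1$. Fix $\alpha\in(0,1)$. The $\alpha$-quantile of a distribution function $F$ is $\inf\{t:F(t)\ge\alpha\}$, and $q_\alpha$ denotes that of $T$. Since $q_\alpha$ is unknown, \citet{bastian2023a} calibrate the test as follows.

\begin{Alg}[Constrained bootstrap test]\label{alg}\leavevmode
\begin{itemize}
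\item[(1)] Compute $\hat\beta$, variance estimates $\hat\sigma_1^2,\hat\sigma_2^2$, and an estimate $\tilde\beta$ restricted by $d_1(\tilde\beta)=\epsilon$.
\item[(2)] Set $\check\beta=\hat\beta$ if $\hat d_1\ge\epsilon$, and $\check\beta=\tilde\beta$ otherwise.
\item[(3)] Draw a sample from \eqref{model} with parameter $\check\beta$ and $N(0,\hat\sigma_\ell^2)$ errors, and let $\hat\beta^*$ be the unrestricted estimate from this sample.
\item[(4)] Reject $H_0$ if $\hat d_1<\hat q^*_\alpha$, where $\hat q^*_\alpha$ is the $\alpha$-quantile of $d_1(\hat\beta^*)$ given the data.
\end{itemize}
\end{Alg}

In this section the estimates are obtained by least squares. That is, they minimize the total residual sum of squares over the parameter set $B$ or, in the case of $\tilde\beta$, over the set $\{b\in B:d_1(b)=\epsilon\}$, which the algorithm presupposes to be non-empty.

\begin{Thm}[\citealp{bastian2023a}, Theorem 3.3]\label{thm2}
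Suppose that Assumptions 1--7 hold, that $\lambda(\N)=0$ and that $q_\alpha<0$. Then
\[
\lim_{n\to\infty}\PP(\hat d_1<\hat q_\alpha^*)=
\begin{cases}
0 & \text{if } d_1>\epsilon,\\
\alpha & \text{if } d_1=\epsilon,\\
1 & \text{if } d_1<\epsilon.
\end{cases}
\]
\end{Thm}

\begin{rem}\label{r1}\leavevmode

(a) The original statement of Theorem~\ref{thm2} does not name the estimators, but its proof takes their bootstrap behaviour from \citet{dette2018}, who work with least squares. Our proof applies to all estimators which satisfy Assumption~7 and the conclusions of Lemma~\ref{ls}. Some requirement beyond Assumption~7 is unavoidable. To see this, take $\X=[0,1]$, constant curves $m_\ell(x,b_\ell)=b_\ell$ with $0<|\beta_1-\beta_2|<\epsilon$, and errors $\pm1$. Use least squares if a sample contains a tie, and the value $0$ if it does not. Assumption~7 holds, but normal samples have no ties, so $\PP(\hat q_\alpha^*=0)\to1$ and the power tends to zero. Theorem~\ref{thm1} needs no such requirement.

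\smallskip
(b) Remark~3.4 of \citet{bastian2023a} leaves the behaviour of Algorithm~\ref{alg} for $\lambda(\N)>0$ undecided, and proposes a modified test for that case. Formula \eqref{key} shows that the unmodified test remains valid. \emph{If the condition $\lambda(\N)=0$ is dropped from Theorem~\ref{thm2}, the limits $0$ and $1$ are unchanged, and for $d_1=\epsilon$}
\[
\limsup_{n\to\infty}\PP(\hat d_1<\hat q_\alpha^*)\le\alpha .
\]
Results of this type are due to \citet[Theorem~4.2 of the arXiv version]{dette2018} for the maximal deviation and to \citet{bastian2023b} for multinomial distributions. As in the latter paper, the point is to bound the bootstrap statistic from above by a variable with limit $T$.
\end{rem}

\section{Proofs}\label{sec4}

The assumptions are those of \citet{bastian2023a}, with the same numbering. We omit their second derivatives from Assumption~4 and their linear expansion from Assumption~7, as neither is needed. The neighbourhoods of the true parameters in their Assumption~4 are understood, as usual, to lie in the parameter sets.

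\begin{description}
\item[Assumption 1:] The errors are centred and $0<\sigma_\ell^2<\infty$.
\item[Assumption 2:] $\X$ is compact, and $k_\ell$ and the points $x_{\ell,i}$ are fixed.
\item[Assumption 3:] Estimates of $\beta$ take their values in $B=B_1\times B_2$, with $B_\ell\subset\R^{p_\ell}$ compact.
\item[Assumption 4:] $B_\ell$ contains a neighbourhood of $\beta_\ell$, and $m_\ell$ and $\nabla m_\ell$ are continuous on $\X\times B_\ell$.
\item[Assumption 5:] For every $\delta>0$ and $\ell=1,2$,
\[
\liminf_{n\to\infty}\ \inf_{\substack{a_\ell,b_\ell\in B_\ell\\ |a_\ell-b_\ell|\ge\delta}}\ \sum_{i=1}^{k_\ell}\frac{n_{\ell,i}}{n_\ell}\big(m_\ell(x_{\ell,i},a_\ell)-m_\ell(x_{\ell,i},b_\ell)\big)^2>0 .
\]
\item[Assumption 6:] $\Sigma_1$ and $\Sigma_2$ are invertible, $n_{\ell,i}/n_\ell\to\zeta_{\ell,i}>0$ and $n/n_1\to\kappa\in(1,\infty)$.
\item[Assumption 7:] $\sqrt{n_\ell}(\hat\beta_\ell-\beta_\ell)\tod N(0,\Sigma_\ell^{-1})$ and $\hat\sigma_\ell^2\toP\sigma_\ell^2$.
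\end{description}

We use the continuous mapping theorem in the following form \citep[Theorems~2.3 and~2.7]{vdv1998}. If random vectors satisfy $C_n\toP c$ for a constant $c$ and $U_n\tod U$, and if a Borel function $h$ is continuous at $(c,u)$ for every $u$, then $h(C_n,U_n)\tod h(c,U)$.

\subsection{Proof of Theorem \ref{thm1}}\label{sec41}

Let $K\subset B$ be a closed ball of positive radius with centre $\beta$. For $a,b\in K$ put
\[
w_{a,b}(x)=\frac{\theta(x,b)+\theta(x,a)}{|\theta(x,b)|+|\theta(x,a)|},\qquad
g_{a,b}(x)=\int_0^1\nabla\theta\big(x,a+t(b-a)\big)\,dt .
\]
Then $\theta(x,b)-\theta(x,a)=g_{a,b}(x)^\top(b-a)$, and \eqref{key} gives
\begin{equation}\label{point}
|\theta(x,b)|-|\theta(x,a)|=w_{a,b}(x)\,g_{a,b}(x)^\top(b-a).
\end{equation}
If $a=\beta$ and $x\in\N$, then $\theta(x,a)=0$, so the left side also equals $|g_{a,b}(x)^\top(b-a)|$. Define the Borel function
\[
H(a,b,u)=\int_{\N^c}w_{a,b}(x)\,g_{a,b}(x)^\top u\,dx+\int_\N|g_{a,b}(x)^\top u|\,dx
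\]
for $a,b\in K$ and $u\in\R^p$, and set $H=0$ elsewhere. Integration over $\X$ yields, for $a,b\in K$,
\begin{equation}\label{exact}
\sqrt n\big(d_1(b)-d_1(a)\big)=H\big(a,b,\sqrt n(b-a)\big)\qquad\text{if } a=\beta \text{ or } \lambda(\N)=0 .
\end{equation}

As $a,b\to\beta$, we have $g_{a,b}(x)\to\nabla\theta(x,\beta)$ for all $x\in\X$ and $w_{a,b}(x)\to\sgn(\theta(x,\beta))$ for all $x\in\N^c$. Moreover, $|w_{a,b}|\le1$, $|g_{a,b}|\le\max_{\X\times K}|\nabla\theta|$ and $\lambda(\X)<\infty$. By dominated convergence $H$ is continuous at every point $(\beta,\beta,u)$, and $H(\beta,\beta,U)=T$ by \eqref{U}.

Since the samples are independent, Assumptions 6 and 7 give $\sqrt n(\hat\beta-\beta)\tod U$, and in particular $\hat\beta\toP\beta$. By continuous mapping,
\[
H\big(\beta,\hat\beta,\sqrt n(\hat\beta-\beta)\big)\tod T .
\]
By \eqref{exact} the left side is $\sqrt n(\hat d_1-d_1)$ on the event $\{\hat\beta\in K\}$, whose probability tends to one. \qed

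\subsection{Proof of Theorem \ref{thm2}}\label{sec42}

Following the approach of \citet{beran1984}, we study the bootstrap along deterministic sequences of parameters and insert the estimates afterwards. For $a\in B$ and $s=(s_1,s_2)$, let $\beta_n^*(a,s)$ be the unrestricted estimate from a sample of the form \eqref{model} with parameter $a$ and $N(0,s_\ell^2)$ errors. Write $\sigma=(\sigma_1,\sigma_2)$ and $\hat\sigma=(\hat\sigma_1,\hat\sigma_2)$. We need three standard facts on least squares, which are proved at the end of this subsection.

\begin{Lem}\label{ls}
Let $a_n\in B$ and $s_n\to\sigma$ be deterministic, and put $\beta_n^*=\beta_n^*(a_n,s_n)$.
\begin{itemize}
\item[(i)] $\beta_n^*-a_n\toP0$.
\item[(ii)] If $a_n\to\beta$, then $\sqrt n(\beta_n^*-a_n)\tod U$.
\item[(iii)] If $d_1=\epsilon$, then $\tilde\beta\toP\beta$.
\end{itemize}
\end{Lem}

Let $Q_n(a,s)$ be the $\alpha$-quantile of $d_1(\beta_n^*(a,s))-d_1(a)$, and let $\hat Q_n=Q_n(\check\beta,\hat\sigma)=\hat q_\alpha^*-d_1(\check\beta)$. Because $d_1(\check\beta)=\max\{\hat d_1,\epsilon\}$, the test rejects if and only if
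\begin{equation}\label{rule}
\min\{\hat d_1-\epsilon,\,0\}<\hat Q_n .
\end{equation}
Limits of $Q_n(a_n,s_n)$ will be transferred to $\hat Q_n$ by the subsequence criterion: a sequence converges in probability if and only if each subsequence has a further subsequence converging almost surely to the same limit.

\smallskip\noindent
{\bf The alternative.} The function $d_1(\cdot)$ is uniformly continuous on $B$. Hence (i) gives $Q_n(a_n,s_n)\to0$ for all $a_n\in B$ and $s_n\to\sigma$, and so $\hat Q_n\toP0$. The left side of \eqref{rule} tends in probability to $d_1-\epsilon<0$. Thus the rejection probability tends to $1$.

\smallskip\noindent
{\bf The null hypothesis.} Here $\check\beta\toP\beta$. For $d_1>\epsilon$ this holds because $\PP(\check\beta=\hat\beta)\to1$, and for $d_1=\epsilon$ it follows from (iii). If $(a_n,s_n)\to(\beta,\sigma)$, then (ii) and continuous mapping give
\begin{equation}\label{boot}
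H\big(a_n,\beta_n^*,\sqrt n(\beta_n^*-a_n)\big)\tod T .
\end{equation}

We now use $\lambda(\N)=0$. By \eqref{exact} and \eqref{boot} we have $\sqrt n(d_1(\beta_n^*)-d_1(a_n))\tod T$. The variable $T$ is centred normal, and it is not degenerate since $q_\alpha<0$. Its distribution function is therefore continuous and strictly increasing, so the quantiles converge: $\sqrt n\,Q_n(a_n,s_n)\to q_\alpha$. Consequently
\[
\sqrt n\,\hat Q_n\toP q_\alpha<0 .
\]
If $d_1>\epsilon$, the left side of \eqref{rule} is zero with probability tending to one, and the rejection probability tends to $0$. If $d_1=\epsilon$, multiply \eqref{rule} by $\sqrt n$. By Theorem~\ref{thm1} and Slutsky's lemma the rejection probability tends to $\PP(\min\{T,0\}<q_\alpha)=\PP(T<q_\alpha)=\alpha$. \qed

\begin{proof}[Proof of Lemma \ref{ls}]
Index the coordinates of $\R^{k_1+k_2}$ by the pairs $(\ell,i)$, and put
\[
\mu(b)=\big(m_\ell(x_{\ell,i},b_\ell)\big)_{\ell,i},\qquad W_n=\diag(n_{\ell,i}/n),\qquad |y|_n^2=y^\top W_ny .
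\]
For a given sample let $\bar Y$ be the vector of average responses at the design points. Up to a term free of $b$, the residual sum of squares is $n|\bar Y-\mu(b)|_n^2$. If $b$ minimizes it over a set containing $a$, then
\begin{equation}\label{basic}
|\mu(b)-\mu(a)|_n\le|\bar Y-\mu(b)|_n+|\bar Y-\mu(a)|_n\le2\,|\bar Y-\mu(a)|_n .
\end{equation}
If the sample has parameter $a$ and error variances $s_\ell^2$, then $\mathbb E|\bar Y-\mu(a)|_n^2=(k_1s_1^2+k_2s_2^2)/n$. So the left side of \eqref{basic} tends to zero in probability for $(a,b)=(a_n,\beta_n^*)$, and also for $(a,b)=(\beta,\tilde\beta)$ when $d_1=\epsilon$. As $n_\ell/n\to1/\kappa_\ell>0$, Assumption~5 gives (i) and (iii).

For (ii), let $J$ be the Jacobian of $\mu$. By (i), with probability tending to one $a_n$ and $\beta_n^*$ lie in the interior of $K$. On this event $\mu(\beta_n^*)-\mu(a_n)=\bar J_n(\beta_n^*-a_n)$ with $\bar J_n=\int_0^1J(a_n+t(\beta_n^*-a_n))\,dt$, and the normal equations $J(\beta_n^*)^\top W_n(\bar Y-\mu(\beta_n^*))=0$ become
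\[
\big[J(\beta_n^*)^\top W_n\bar J_n\big]\,\sqrt n(\beta_n^*-a_n)=J(\beta_n^*)^\top W_n^{1/2}\xi_n,\qquad \xi_n:=\sqrt n\,W_n^{1/2}\big(\bar Y-\mu(a_n)\big).
\]
The coordinates of $\xi_n$ are independent, and those of group $\ell$ have law $N(0,s_{n,\ell}^2)$. Both $J(\beta_n^*)$ and $\bar J_n$ tend to $J(\beta)$ in probability. Hence the matrix in brackets tends in probability to the invertible block diagonal matrix with blocks $\sigma_\ell^2\Sigma_\ell/\kappa_\ell$. The right side tends in distribution to a centred normal vector whose covariance is block diagonal with blocks $\sigma_\ell^4\Sigma_\ell/\kappa_\ell$. By Slutsky's lemma, $\sqrt n(\beta_n^*-a_n)$ has a centred normal limit with covariance $\diag(\kappa_1\Sigma_1^{-1},\kappa_2\Sigma_2^{-1})$. This is the law of $U$.
\end{proof}

\subsection{Proof of Remark \ref{r1}(b)}

The condition $\lambda(\N)=0$ entered Section~\ref{sec42} only after \eqref{boot}, so it remains to consider $d_1\ge\epsilon$.

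We have $T=D(U)$, where $U$ has a positive density and $D=H(\beta,\beta,\cdot)$ is continuous with $D(ru)=rD(u)$ for $r\ge0$. The set $\{D=q_\alpha\}$ meets each ray from the origin at most once, so it is a Lebesgue null set. Since $q_\alpha<0$, the function $D$ takes some negative value, and hence all negative values. For $t\in(q_\alpha,0)$ the open set $\{q_\alpha<D<t\}$ is therefore not empty. It follows that
\begin{equation}\label{cdf}
\PP(T\le q_\alpha)=\alpha<\PP(T<t)\qquad\text{for all } t\in(q_\alpha,0).
\end{equation}

Fix such a $t$. Because $|w_{a,b}|\le1$, integrating \eqref{point} gives
\[
\sqrt n\big(d_1(b)-d_1(a)\big)\le H\big(a,b,\sqrt n(b-a)\big)\qquad\text{for all } a,b\in K .
\]
If $(a_n,s_n)\to(\beta,\sigma)$, then \eqref{boot}, the portmanteau lemma and \eqref{cdf} yield
\[
\liminf_{n\to\infty}\PP\big(\sqrt n(d_1(\beta_n^*)-d_1(a_n))<t\big)\ge\PP(T<t)>\alpha .
\]
Thus $\sqrt n\,Q_n(a_n,s_n)\le t$ for large $n$, and the subsequence criterion gives $\PP(\sqrt n\,\hat Q_n\le t)\to1$. As $t<0$, we obtain from \eqref{rule}
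\[
\PP(\hat d_1<\hat q_\alpha^*)\le\PP\big(\sqrt n(\hat d_1-\epsilon)\le t\big)+o(1).
\]
By Theorem~\ref{thm1} the right side tends to $0$ if $d_1>\epsilon$, and its upper limit is at most $\PP(T\le t)$ if $d_1=\epsilon$. Letting $t\downarrow q_\alpha$ and using \eqref{cdf} completes the proof. \qed

\end{document}
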